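\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Sig}[1]{\mathbf{#1}^{<\infty}}
\newcommand{\gap}{\operatorname{gap}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Lower bounds for dual optimal stopping with log-price signatures under uncorrelated rough volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual method of Bayer, Pelizzari and Schoenmakers bounds American option prices by integrating linear functionals of a level-$K$ signature against the driving Brownian motions. We show that it converges slowly when the signature is that of time and log-price. We consider the at-the-money put in a class of rough volatility models with Hurst parameter $H<1/2$ and independent drivers, which includes uncorrelated rough Bergomi. For the standard signature, the duality gap is at least $K^{-2H/(2H+1)-o(1)}$ at zero interest rate, and at least the square of this at positive rates. The first exponent is exact if the volatility is bounded above and below. For robust signatures whose normalization is inactive on a large enough ball, the lower bounds hold with numerator $3H$ in place of $2H$. The proofs rest on a localization theorem for signature polynomials under nearly constant, but otherwise merely measurable, deterministic volatility.
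\end{abstract}

\section{Introduction}

In a stochastic volatility model, the history of the price determines the volatility through its quadratic variation. The signature of the time-augmented log-price in turn determines this history. In principle it is therefore a complete set of features for pricing and hedging, even in non-Markovian models such as the rough Bergomi model of Bayer et al.~\cite{BFG}. In this paper we ask how deep the signature must be before its \emph{linear} functionals can make use of the volatility.

The question comes from the optimal stopping problem $y_0=\sup_\tau E[Z_\tau]$. By Rogers~\cite{Rogers}, every martingale $M$ starting at zero gives the upper bound $E[\sup_t(Z_t-M_t)]\ge y_0$. Suppose that a state process $X$ generates the filtration of two Brownian motions $B$ and $W$. Bayer et al.~\cite{BPS} minimize over the martingales
\begin{equation}\label{eq:M}
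M_t=\int_0^t\xi^{\ell}_s\,dB_s+\int_0^t\xi^{\ell'}_s\,dW_s,
\end{equation}
where $\xi^\ell_s$ and $\xi^{\ell'}_s$ are linear functionals of the signature of $(u,X_u)_{u\le s}$ truncated at level $K$. We write
\begin{equation}\label{eq:gap}
\gap_K=\inf_{\ell,\ell'}E\Big[\sup_{t}(Z_t-M_t)\Big]-y_0 .
\end{equation}
They prove $\gap_K\to0$ for the \emph{robust} (normalized) signature, and they use the \emph{standard} signature in their computations. In their rough Bergomi example with $H=0.07$, the signature of time and price encloses the at-the-money put only in the interval $[8.51,12.55]$. Once the volatility and the payoff enter the basis, the interval becomes $[8.57,8.77]$, see \cite[Section 4.2]{BPS}.

We show that leaving the volatility out of the basis imposes a limit on the rate. Let $X$ be the log-price in an uncorrelated rough volatility model with $H<1/2$, as specified in Section~\ref{sec:framework}, and let $Z$ be the discounted payoff of the at-the-money American put with interest rate $r$. For the standard signature, Theorem~\ref{thm:main} gives
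\[
\gap_K\ge K^{-\frac{2H}{2H+1}-o(1)}\quad(r=0),\qquad
\gap_K\ge K^{-\frac{4H}{2H+1}-o(1)}\quad(r>0).
\]
If $r=0$ and the volatility is bounded above and below, then
\[
\gap_K=K^{-\frac{2H}{2H+1}+o(1)}.
\]
For $H=0.07$, an accuracy $\epsilon$ then requires a level of roughly $\epsilon^{-8.14}$, and the signature has $2^{K+1}-1$ coordinates. For the robust signature, under Assumption~\ref{ass:robust} on the normalization, the lower bounds hold with exponents $3H/(2H+1)$ and $6H/(2H+1)$. Thus the convergence theorem of \cite{BPS} admits no polynomial rate with an exponent independent of $H$, even for a put. Theorem~\ref{thm:spot} gives corresponding bounds for the approximation of the volatility process itself. The experiments in \cite{BPS} use nonzero correlation, the price instead of its logarithm, and twelve exercise dates. Our theorems suggest a reason for those numbers but do not cover them.

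The exponent has a statistical meaning. Kernel estimators recover an $H$-H\"older volatility from $n$ observations at the rate $n^{-H/(2H+1)}$, see for instance Figueroa-L\'opez and Li~\cite{FL}, and our exact rate corresponds to $n=K^2$. In Section~\ref{sec:resolution} we show that a linear functional of level $K$ essentially sees only boundedly many signature coordinates of any interval shorter than $K^{-2-\eta}$. For Brownian motion this follows from scaling and Bernstein's inequality. A rough volatility destroys scale invariance, and different volatilities give mutually singular laws. The main step is Proposition~\ref{prop:stable}: for deterministic volatilities uniformly close to one, these singular laws induce the same $L^1$-norm on signature polynomials, up to an arbitrarily small exponential factor. In Section~\ref{sec:stopping} we deduce lower bounds in probability for the hedging error and convert them into duality gaps.

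Let us comment on related work. Bayer et al.~\cite{BPZ} point out that the results of \cite{BPS} come without rates, and develop nonlinear variants. Chevyrev et al.~\cite{CFLLOT} prove qualitative $L^p$-density for standard signatures. The closest quantitative work we know is Horvath et al.~\cite{HSSWZ}, who obtain the minimax squared error $K^{-2\gamma}$ for integrals of $\gamma$-smooth functions of an observed diffusion, and list stopping rules among the open directions. Abi Jaber et al.~\cite{ABPR} find sharp truncation rates for prescribed Brownian signature expansions. Neither rate result concerns a volatility that must be read off the path, or a duality gap. Ceylan et al.~\cite{CKP} add the quadratic variation to the path as a channel. Our bounds measure a cost of doing without such information.

Several tools are borrowed. Lemma~\ref{lem:rotate} adapts the Maurey--Pisier rotation, whose combination with Bernstein's inequality is discussed in Eskenazis and Ivanisvili~\cite{EI}; we rotate the durations of pieces of the path. Proposition~\ref{prop:small} is a bounded version of the van Trees argument, see Gill and Levit~\cite{GL}. The estimator behind our upper bounds is a polynomial relative of the Fourier estimator of Malliavin and Mancino~\cite{MM}.

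\subsection{Notation}

The time horizon is $1$. Words are formed from the letters $0$ (time) and $1$ (path). For a continuous scalar path $x$, the signature of $(u,x_u)$ is given by
\begin{equation}\label{eq:sig}
\langle\Sig{x}_{s,t},1^{n_0}01^{n_1}\cdots01^{n_m}\rangle
=\int_{s<u_1<\dots<u_m<t}\prod_{i=0}^m\frac{(x_{u_{i+1}}-x_{u_i})^{n_i}}{n_i!}\,du,
\end{equation}
where $u_0=s$ and $u_{m+1}=t$. It satisfies Chen's relation and the shuffle identity, and it equals the Stratonovich signature for semimartingales. The formula also makes sense for complex paths.

The \emph{level} of a word is its length, and $\mathcal W_{\le K}$ is the span of the words of level at most $K$. The \emph{weight} of a word counts each $1$ once and each $0$ twice. We denote by $V_k([s,t])$ the span of the functionals \eqref{eq:sig} of weight at most $k$, and put $V_k=V_k([0,1])$. We call their elements \emph{signature polynomials}. Words of level at most $K$ have weight at most $2K$.

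A \emph{Gaussian polynomial} of degree at most $k$ is an element $G$ of the sum of the Wiener chaoses of order at most $k$. Hypercontractivity gives $\|G\|_{L^4}\le3^{k/2}\|G\|_{L^2}$, see Janson~\cite[Chapter 5]{Janson}. By H\"older's inequality, for $\theta,p\in(0,1)$,
\begin{equation}\label{eq:hyper}
\begin{gathered}
\|G\|_{L^2}\le3^k\|G\|_{L^1},\qquad
\|G\|_{L^{1+\theta}}\le3^{2\theta k}\|G\|_{L^1},\\
\|G\|_{L^1}\le3^{2k(1-p)/p}\|G\|_{L^p}.
\end{gathered}
\end{equation}
For the classical inequalities of Bernstein, Chebyshev and Jackson we refer to DeVore and Lorentz~\cite{DL}. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They never depend on the level, the weight or the functional.

\section{Local approximation of signature polynomials}\label{sec:resolution}

In this section all coefficients are deterministic. The results will later be applied conditionally on the volatility.

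\subsection{The reference processes}

For a pair $c=(\sigma,\mu)$ of measurable functions on $[0,1]$ and a path functional $F$, put
\[
X^c_t=\int_0^t\sigma_s\,dB_s+\int_0^t\mu_s\,ds,\qquad \|F\|_c=E|F(X^c)|.
\]
For $\theta\le1/2$, let $\cC_\theta$ be the set of pairs with $\|\sigma-1\|_\infty\le\theta$ and $\|\mu\|_{L^2}\le\theta$, and let $\cC^0_\theta$ be the subset with $\mu=0$. If we restrict $X^c$ to an interval and return to $[0,1]$ by Brownian scaling, the coefficients stay in the same class. Statements about $V_k$ therefore transfer to $V_k(I)$. Note that $F(X^c)$ is a Gaussian polynomial of degree at most $k$ for $F\in V_k$.

Put $|c-c'|=\|\sigma-\sigma'\|_\infty+\|\mu-\mu'\|_{L^2}$. For fixed $d$, the space $V_d$ is finite-dimensional, and $\|\cdot\|_{(1,0)}$ is a norm on it because Wiener measure has full support. By \eqref{eq:sig}, the map $c\mapsto F(X^c)\in L^2$ is Lipschitz on $\cC_{1/2}$. Hence, if $\theta$ is small in terms of $d$,
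\begin{equation}\label{eq:lip}
\|F\|_{c'}\le(1+C(d)|c-c'|)\|F\|_c,\qquad F\in V_d,\quad c,c'\in\cC_\theta.
\end{equation}

\begin{definition}
A functional has \emph{weight at most $m$ on the interval $I$} if it is a finite sum of terms $FR$, where $F\in V_m(I)$ and $R$ is a product of signature coordinates over intervals that do not overlap $I$.
\end{definition}

By Chen's relation, this property passes to subintervals of $I$. The main result of this section is the following.

\begin{theorem}\label{thm:local}
Let $\eta\in(0,1)$ and $a>0$. There are $\theta>0$ and $d\ge2$ such that the following holds for all large $k$. For every $F\in V_k$ and every interval $I\subset[0,1]$ with $|I|\le k^{-2-\eta}$, there is a functional $F_I$ of weight at most $d$ on $I$ with
\[
\|F-F_I\|_c\le k^{-a}\|F\|_c\qquad\text{for all }c\in\cC_\theta .
\]
\end{theorem}

\subsection{A Bernstein inequality and a comparison of norms}

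We first prove a version of Theorem~\ref{thm:local} in which both sides are maximized over $c$.

\begin{lemma}\label{lem:rotate}
Partition $[0,1]$ into intervals $I_1,\dots,I_m$, and let the intervals with index in $J$ have total length $\rho\in(0,1)$. For $F\in V_k$ and $d\ge1$ there is a linear combination $Q$ of products $\prod_iF_i$, with $F_i\in V_{k_i}(I_i)$ and $\sum_{i\in J}k_i<d$, such that
\[
\sup_{c\in\cC}\|F-Q\|_c\le\Big(\frac{5k\sqrt\rho}{d}\Big)^d\sup_{c\in\cC}\|F\|_c
\]
for $\cC=\cC_\theta$ and for $\cC=\cC^0_\theta$. The functional $Q$ depends linearly on $F$ and does not depend on $\cC$.
\end{lemma}

\begin{proof}
For $\varphi\in\R$, put $a_i=\sin\varphi/\sqrt\rho$ if $i\in J$, and $a_i=\cos\varphi/\sqrt{1-\rho}$ otherwise. Given a path $x$, multiply the duration of its $i$-th piece by $a_i^2$ and the increments of that piece by $a_i$. The resulting path $x^\varphi$ again has duration one, and it has the same increments as $x$ for $\varphi_0=\arcsin\sqrt\rho$. The operation reparametrizes $\sigma$ and does not increase $\|\mu\|_{L^2}$. So for $c\in\cC$, the process $(X^c)^\varphi$ has the law of $X^{c'}$ for some $c'\in\cC$.

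A coordinate of weight $j$ of the $i$-th piece is multiplied by $a_i^j$. By Chen's relation, $\varphi\mapsto F(x^\varphi)$ is thus a trigonometric polynomial of degree at most $k$, and its terms of total weight at least $d$ on $J$ vanish to order $d$ at $\varphi=0$. Let $Q$ be its Taylor polynomial of order $d-1$ at $0$, evaluated at $\varphi_0$. Then $Q$ has the required form.

Bernstein's inequality $\|T'\|_\infty\le k\|T\|_\infty$ for trigonometric polynomials of degree $k$ extends by duality to $L^1$-valued ones. The Taylor remainder is therefore at most $\frac{(k\varphi_0)^d}{d!}\sup_{\cC}\|F\|_c$ in $L^1$. We conclude with $\varphi_0\le\frac\pi2\sqrt\rho$ and $d!\ge(d/e)^d$.
\end{proof}

In applications we control $F$ under only one law, so we must remove the supremum.

\begin{proposition}\label{prop:stable}
For every $\gamma\in(0,1]$ there is $\theta>0$ such that
\[
\|F\|_{c'}\le e^{\gamma k}\|F\|_c\qquad\text{for all }k\ge0,\ F\in V_k,\ c,c'\in\cC_\theta .
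\]
\end{proposition}

The proof starts from a crude one-sided estimate, which is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:crude}
There is an absolute constant $C_0$ such that, for all $F\in V_k$ and all measurable $\sigma:[0,1]\to\mathbb C$ with $|\sigma|\le3$,
\[
E\Big|F\Big(\int_0^\cdot\sigma\,dB\Big)\Big|\le C_0^k\,E|F(B)|.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
We first treat $\cC^0_\theta$, by induction on $k$. Put $C_1=1100$. Choose $s\in(0,1/4)$ and $k_0$ such that, for all $k\ge k_0$,
\[
d:=\lceil20C_1\sqrt s\,k\rceil<k\qquad\text{and}\qquad2C_1^d\le e^{\gamma k}.
\]
Then choose $\theta\le1/4$ so small that $2C_0(4\theta)^s\le1/4$ and that the claim holds for $k<k_0$. The latter is possible by \eqref{eq:lip}.

Let $k\ge k_0$ and assume the claim for all smaller weights. Fix $F\in V_k$ and $c,c'\in\cC^0_\theta$, and put $F^*=\sup_{\tilde c\in\cC_\theta^0}\|F\|_{\tilde c}<\infty$. Divide $[0,1]$ into $k$ equal intervals $I_i$. For $z\in\mathbb C^k$, let $\sigma_z=\sigma+z_i(\sigma'-\sigma)$ on $I_i$, and let $G(z)=F(\int\sigma_z\,dB)$. This is a polynomial in $z$, and
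\[
F(X^{c'})=\sum_{J\subset\{1,\dots,k\}}D_J,\qquad
D_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}G(1_{J'}).
\]

\emph{Large sets.} Lemma~\ref{lem:crude} gives $E|G(z)|\le C_0^kF^*$ when all $|z_i|\le1/(2\theta)$. The difference $D_J$ is the integral over $[0,1]^J$ of the mixed derivative of $G$ in the variables of $J$. Cauchy's formula on circles of radius $1/(4\theta)$ yields $E|D_J|\le(4\theta)^{|J|}C_0^kF^*$. Hence
\begin{equation}\label{eq:large}
\sum_{|J|>sk}E|D_J|\le\big(2C_0(4\theta)^s\big)^kF^*\le F^*/4 .
\end{equation}

\emph{Small sets.} Let $1\le|J|\le sk$, so that $|J|\le d$. Lemma~\ref{lem:rotate} gives an approximation $Q$ whose error on $\cC^0_\theta$ is at most $\tau F^*$, where $\tau=(4C_1)^{-d}$. Let $J'\subset J$, and let $c''\in\cC^0_\theta$ correspond to $z=1_{J'}$. We claim that
\begin{equation}\label{eq:tensor}
\|Q\|_{c''}\le100^d\|Q\|_c .
\end{equation}
Freeze the pieces of the path with index outside $J$, which have the same law under $c$ and $c''$. Let $H_{i,j}$ be the orthogonal complement of $V_{j-1}(I_i)$ in $V_j(I_i)$ for the $L^2$ inner product under $c$, with $V_{-1}=\{0\}$. Then $Q$ is an orthogonal sum of at most $\binom{d+|J|}{|J|}\le4^d$ components in the spaces $\bigotimes_{i\in J}H_{i,j_i}$ with $\sum j_i<d$.

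By the induction hypothesis and \eqref{eq:hyper}, passing from $c$ to $c''$ multiplies the $L^2$-norm on $H_{i,j}$ by at most $(3e)^j$. Operator norms multiply under Hilbert tensor products, so the $L^2$-norm of $Q$ is multiplied by at most $(12e)^d$. Returning to $L^1$ under $c$ costs $3^d$ by \eqref{eq:hyper}. Since $36e<100$, integrating over the frozen pieces proves \eqref{eq:tensor}.

It follows that $E|G(1_{J'})|\le200^d(\|F\|_c+\tau F^*)$, which is trivially true for $J=\emptyset$ as well. The number of pairs $J'\subset J$ with $|J|\le sk$ is at most $2^d(e/s)^{sk}\le2^de^{2\sqrt s k}\le(2e)^d$. Together with \eqref{eq:large} and $400e<C_1$, this gives
\[
\|F\|_{c'}\le C_1^d(\|F\|_c+\tau F^*)+F^*/4\le C_1^d\|F\|_c+F^*/2 .
\]
Taking the supremum over $c'$, we find $F^*\le2C_1^d\|F\|_c\le e^{\gamma k}\|F\|_c$. This completes the induction.

\emph{Drift.} The Cameron--Martin density between the laws for $(\sigma,0)$ and $(\sigma,\mu)\in\cC_\theta$, in either direction, has $L^{1+1/\theta}$-norm $\exp(\|\mu/\sigma\|_{L^2}^2/(2\theta))\le e^{2\theta}$. By H\"older's inequality and \eqref{eq:hyper}, adding or removing the drift multiplies the norm of $F\in V_k$, $k\ge1$, by at most $e^{5\theta k}$. It remains to apply the driftless case with $\gamma/2$ and to require $\theta\le\gamma/20$.
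\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may assume $|I|=k^{-2-\eta}$. Fix $\rho\in(0,1)$ with $50\sqrt\rho\le\rho^{1/(2+\eta/2)}$, and take $\theta$ from Proposition~\ref{prop:stable} with $\gamma=\sqrt\rho$.

Suppose that $R$ has weight at most $m$ on an interval $U$, and let $U'$ be a shorter subinterval. Freeze the increments outside $U$ and combine Lemma~\ref{lem:rotate} with Proposition~\ref{prop:stable}. For each $m'\ge1$ we obtain a functional $R'$ of weight at most $m'$ on $U'$, independent of $c$, with
\begin{equation}\label{eq:step}
\|R-R'\|_c\le\Big(\frac{5m}{m'}\sqrt{\frac{|U'|}{|U|}}\Big)^{m'}e^{\sqrt\rho\,m}\|R\|_c,\qquad c\in\cC_\theta .
\end{equation}

Let $n=O(\log k)$ be the first integer with $\rho^n\le k^{-2-\eta/2}$. Choose intervals $[0,1]=U_0\supset\dots\supset U_n\supset I$ with $|U_j|=\rho^j$. Put
\[
m_*=\lceil(a+1)\log k\rceil,\qquad m_0=k,\qquad m_{j+1}=\max(\lceil40\sqrt\rho\,m_j\rceil,m_*).
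\]
Starting from $F$, apply \eqref{eq:step} along these intervals and weights. The relative error of the step from $j$ to $j+1$ is at most $8^{-m_{j+1}}e^{m_{j+1}/40}\le k^{-a-1}$. For large $k$ we have $m_j\le\max((50\sqrt\rho)^jk,m_*)$, and hence $m_n=m_*$.

In a last step we pass from $U_n$ to $I$ with $m'=d:=\lceil5(2a+3)/\eta\rceil$. Since $|I|/|U_n|\le k^{-\eta/2}/\rho$, the relative error is at most $k^{-\eta d/5}e^{m_*}\le k^{-a-1}$ for large $k$. The total relative error is at most $(1+k^{-a-1})^{n+1}-1\le k^{-a}$.
\end{proof}

\subsection{Sensitivity to the volatility}

Changing the variance of $n$ independent Gaussian observations by a small relative amount $\Delta$ changes their joint law by $O(\sqrt n\Delta)$. The next result gives the same bound for a signature polynomial, with $k^{2+\eta}$ observations per unit of time.

\begin{theorem}\label{thm:info}
Let $\eta\in(0,1)$ and $a>0$. There are $\theta>0$ and $C$ such that the following holds for all large $k$. Let $\delta\in(0,1]$ and $n=\lceil\delta k^{2+\eta}\rceil$. Let $c,c'$ be within $\theta$ of $(1,0)$ in the supremum norm, agree on $[0,1-\delta]$, and differ everywhere by at most $\Delta\le1/n$. Let $A$ be an event determined by the path on $[0,1-\delta]$. Let $\Phi:\R^2\to[-1,1]$ be measurable and $\Lambda$-Lipschitz in its first argument. Then, for all $F\in V_k$,
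\begin{multline*}
\big|E[1_A\Phi(F(X^{c'}),X^{c'}_1)]-E[1_A\Phi(F(X^c),X^c_1)]\big|\\
\le C\sqrt n\,\Delta\,\PP(A)+k^{-a}(\Lambda\|F\|_c)^{1/2}.
\end{multline*}
\end{theorem}

We need the following fact about signatures of bounded weight. Its proof, by Malliavin calculus, is in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:score}
For every $d\ge2$ there are $\theta>0$ and $C$ with the following property. For $c_1,\dots,c_n\in\cC_\theta$, let $\mathcal L(c_1,\dots,c_n)$ be the joint law of the signatures on $[0,1]$, truncated at weight $d$, of $n$ independent processes with these coefficients. Then
\[
\|\mathcal L(c_1,\dots,c_n)-\mathcal L(c_1',\dots,c_n')\|_{\mathrm{TV}}\le C\sqrt n\max_i|c_i-c'_i| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Divide $[1-\delta,1]$ into $n\le k^3$ equal blocks $I_i$. Apply Theorem~\ref{thm:local} with exponent $a'=2a+7$ and put $F_i=F_{I_i}$. Decrease $\theta$ so that \eqref{eq:lip} and Lemma~\ref{lem:score} hold for the resulting $d$.

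Let $c_i$ equal $c'$ on the first $i$ blocks and $c$ elsewhere. Applying \eqref{eq:lip} on $I_i$, with the other increments frozen, gives $\|F_i\|_{c_i}\le(1+C\Delta)\|F_i\|_{c_{i-1}}$. Thus $\|F\|_{c_i}\le(1+C\Delta+Ck^{-a'})\|F\|_{c_{i-1}}$. Since $n\Delta\le1$, we get $\|F\|_{c_j}\le C\|F\|_c$ for all $j$, and so
\begin{equation}\label{eq:hybrid}
\|F-F_i\|_{c_j}\le Ck^{-a'}\|F\|_c\qquad\text{for all }i,j.
\end{equation}

Let $y$ consist of the path on $[0,1-\delta]$ and the signatures of the blocks truncated at weight $d$. Its components are independent. Let $\pi_j$ be its density under $c_j$ with respect to a common product measure. Let $\bar\pi_j$ be the density obtained by exchanging the roles of $c$ and $c'$, and let $\nu$ be the measure with density $\min(\pi_0,\pi_n)$. Since $\pi_0\pi_n=\pi_j\bar\pi_j$, every function $u$ with $0\le u\le2$ satisfies
\begin{equation}\label{eq:CS}
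\int u\,d\nu\le\int u\sqrt{\pi_j\bar\pi_j}\le\Big(2\int u\,\pi_j\Big)^{1/2}.
\end{equation}

For each block, fix conditional laws of its increments given its truncated signature, one under $c$ and one under $c'$. Their products define versions $g_j(y)$ and $g_{i,j}(y)$ of the conditional expectations, under $c_j$, of $\Phi(F(x),x_1)$ and $\Phi(F_i(x),x_1)$. The second integrand depends on block $i$ only through its truncated signature. Hence $g_{i,i-1}=g_{i,i}$ holds $\nu$-almost everywhere. By \eqref{eq:hybrid} and \eqref{eq:CS},
\[
\int|g_n-g_0|\,d\nu\le\sum_{i=1}^n\sum_{j\in\{i-1,i\}}\int|g_j-g_{i,j}|\,d\nu
\le Cn\big(\Lambda k^{-a'}\|F\|_c\big)^{1/2},
\]
which is at most $k^{-a}(\Lambda\|F\|_c)^{1/2}$ for large $k$. The quantity to be estimated is
\[
\Big|\int_Ag_n\pi_n-\int_Ag_0\pi_0\Big|\le\int|g_n-g_0|\,d\nu+\int_A|\pi_n-\pi_0| .
\]
The event $A$ is independent of the blocks, so Lemma~\ref{lem:score} bounds the last term by $C\sqrt n\Delta\,\PP(A)$.
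\end{proof}

\section{The duality gap under rough volatility}\label{sec:stopping}

\subsection{Framework and main results}\label{sec:framework}

Let $B$ and $W$ be independent Brownian motions with augmented filtration $(\cF_t)$. Fix $H\in(0,1/2)$ and $r\ge0$, and put $W^H_t=\sqrt{2H}\int_0^t(t-s)^{H-1/2}dW_s$.

\begin{assumption}\label{ass:model}
The volatility is $v_t=\exp(g(W^H_t)+f(t))$, where $g\in C^1(\R)$ has a bounded and strictly positive derivative, and $f$ is deterministic and $H$-H\"older continuous.
\end{assumption}

The rough Bergomi model has $g$ linear and $f$ affine in $t^{2H}$. If $g$ is bounded, then $v$ is bounded above and away from zero. The log-price, the discounted price and the reward are
\[
X_t=\int_0^tv_s\,dB_s+\int_0^t\Big(r-\frac{v_s^2}2\Big)ds,\qquad S_t=e^{X_t-rt},\qquad Z_t=e^{-rt}(1-e^{X_t})^+ .
\]
Given $W$, the process $X$ is Gaussian with full support, and $S$ is a martingale. The quadratic variation of $X$ determines $v$, hence $W^H$, hence $W$ by fractional integration, and finally $B$. So $X$ generates $(\cF_t)$, as required in \cite[Section 3.3]{BPS}.

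For $\ell\in\mathcal W_{\le K}$ we consider two kinds of integrands in \eqref{eq:M}, and attach a number $\beta$ to each:
\[
\begin{array}{lll}
\text{standard case:}&\xi^\ell_t=\langle\Sig{X}_{0,t},\ell\rangle,&\beta=2,\\[3pt]
\text{robust case:}&\xi^\ell_t=\langle\lambda(\Sig{X}_{0,t}),\ell\rangle,&\beta=3.
\end{array}
\]
Here $\lambda$ is a tensor normalization in the sense of Chevyrev and Oberhauser~\cite{CO}.

\begin{assumption}\label{ass:robust}
There is $R_0>\sum_{n\ge0}(n!)^{-2}\approx2.28$ such that $\lambda(\mathbf a)=\mathbf a$ whenever the sum of the squared coordinates of $\mathbf a$ is at most $R_0$.
\end{assumption}

The normalization in \cite[Example 4]{CO} is the identity below a threshold of the user's choice, and so is of this type when the threshold is large enough. If $\sup|x|\le3b$, then by \eqref{eq:sig} the coordinates containing the letter $1$ have absolute sum at most $\sum_m(e^{6b(m+1)}-1)/m!$. We can therefore fix $b>0$ such that
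\begin{equation}\label{eq:tube}
\xi^\ell_t=\langle\Sig{X}_{0,t},\ell\rangle\qquad\text{on }\Big\{\sup_{s\le t}|X_s|\le3b\Big\}.
\end{equation}
In the standard case we take $b=1$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold, and in the robust case also Assumption~\ref{ass:robust}. Put $\alpha=\beta H/(2H+1)$ and let $\eta>0$. For all large $K$, the gap \eqref{eq:gap} satisfies the following.
\begin{itemize}
\item[(i)] If $r=0$, then $\gap_K\ge K^{-\alpha-\eta}$.
\item[(ii)] If $r>0$, then $\gap_K\ge K^{-2\alpha-\eta}$.
\item[(iii)] In the standard case, if $r=0$ and $g$ is bounded, then $\gap_K\le C(\log K/K)^{\alpha}$.
\end{itemize}
\end{theorem}

The next result quantifies the global approximation theorem of \cite[Section 2.3]{BPS} for the progressive process $v$. We write $\|A\|_{\mathbb H^2}^2=E\int_0^1A_t^2\,dt$.

\begin{theorem}\label{thm:spot}
Under the assumptions of Theorem~\ref{thm:main}, for every $r\ge0$ and all large $K$,
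\[
\inf_{\ell\in\mathcal W_{\le K}}\|v-\xi^\ell\|_{\mathbb H^2}\ge K^{-\alpha-\eta}.
\]
In the standard case with bounded $g$, the infimum is at most $C(\log K/K)^\alpha$.
\end{theorem}

The lower bounds are proved in the next two subsections, and the upper bounds in Appendix~\ref{app:three}. We do not claim that the exponents are sharp in Theorem~\ref{thm:main}(ii), in the robust case, or for unbounded $g$.

\subsection{Tracking the spot volatility}

Since $\eta$ is arbitrary, it suffices to prove the lower bounds with a fixed multiple of $\eta$ in the exponent. We assume $\eta<1/10$ and $4\eta<(1-2H)/(2H+1)$, and we set
\[
\delta=K^{-\beta/(2H+1)},\qquad\epsilon=\delta^HK^{-2\eta}=K^{-\alpha-2\eta},\qquad p=1-1/K .
\]
Then $\epsilon\ge1/K$ and $\delta=o(\epsilon^2)$. The exponent $p$ is needed because a bound on the duality gap gives only weak $L^1$ control of the quadratic variation. The next estimate holds relative to an event in the past, which will let us use it just after a stopping time.

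\begin{proposition}\label{prop:small}
Fix $t_0,R>0$, and let $U$ be either $v$ or $Sv$. For large $K$, all $\ell\in\mathcal W_{\le K}$, all $t\in[t_0,1]$ and all $A\in\cF_{t-\delta}$ contained in $\{\sup_{s\le t-\delta}|X_s|\le2b\}$,
\begin{multline*}
\PP\big(A\cap\{|U_t-\xi^\ell_t|\le\epsilon,\ |W^H_t|\le R,\ |X_t|\le R\}\big)\\
\le CK^{-\eta}\,\PP(A)+K^{-10}\big(1+E|\xi^\ell_t|^p\big).
\end{multline*}
\end{proposition}

\begin{proof}
\emph{Step 1: conditioning.} Take $\theta$ from Theorem~\ref{thm:info} with $a=20$. Put $L=K^{2-\beta-\eta}$, so that $\delta<L<t_0$ for large $K$. Let $\cG$ be generated by all of $W$ and by $B$ up to time $t-L$. Let $G\in\cG$ be the event that
\[
|v_s/v_{t-L}-1|\le\theta/2\quad\text{and}\quad K^{-\eta/4}\le v_s\le K^{\eta/4}\qquad\text{for all }s\in[t-L,t].
\]
The $H/2$-H\"older norm of $\log v$ and the suprema of $v$ and $1/v$ have all moments. Hence $\PP(G^c)\le K^{-20}$ for large $K$.

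Given $\cG$, the path $u\mapsto(X_{t-L+Lu}-X_{t-L})/(\sqrt L\,v_{t-L})$ has the law of $X^c$ with
\[
\sigma_u=\frac{v_{t-L+Lu}}{v_{t-L}},\qquad\mu_u=\frac{\sqrt L\,(r-v_{t-L+Lu}^2/2)}{v_{t-L}}.
\]
On $G$ we have $|\sigma-1|\le\theta/2$ and $|\mu|\le CK^{-\eta/4}$. By Chen's relation, $\Xi:=\langle\Sig{X}_{0,t},\ell\rangle$ is a $\cG$-measurable element $F\in V_{2K}$ evaluated at this path. Put $\mathcal N=\|F\|_c=E[|\Xi|\mid\cG]$. By \eqref{eq:hyper}, $\mathcal N^p\le CE[|\Xi|^p\mid\cG]$.

Let $G'=G\cap\{\sup_{s\le t-L}|X_s|\le2b\}$, and note that $A\cap G\subset G'$. In the standard case, $\Xi=\xi_t^\ell$. In the robust case, on $G'$, the variance and the drift accumulated over $[t-L,t]$ are at most $CK^{-1-\eta/2}$. So \eqref{eq:tube} gives
\begin{equation}\label{eq:exit}
\PP(\Xi\ne\xi^\ell_t\mid\cG)\le2\exp(-\kappa K^{1+\eta/2})\qquad\text{on }G'.
\end{equation}
The conditional $L^2$-norm of $\Xi$ is at most $9^K\mathcal N$. By Jensen's inequality and Cauchy--Schwarz, the event in \eqref{eq:exit} thus contributes only $o(1)\mathcal N^p$ to $E[|\Xi|^p\mid\cG]$. In both cases we obtain $\mathcal N^p\le CE[|\xi^\ell_t|^p\mid\cG]$ on $G'$, and hence
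\begin{equation}\label{eq:N}
E[1_{G'}\mathcal N^{1/2}]\le C(1+E|\xi^\ell_t|^p).
\end{equation}

\emph{Step 2: a shift of the volatility.} Put $\Delta=K^{-5}$ and
\[
W'_s=W_s+\Delta\int_0^s\psi_u\,du,\qquad\psi=\frac{H+1/2}{\sqrt{2H}}\,\delta^{-H-1/2}\,1_{[t-\delta,t]} .
\]
Primes will denote quantities built from $(W',B)$. The shift changes nothing before $t-\delta$. It raises $W^H$ by at most $\Delta$ on $[t-\delta,t]$, and by exactly $\Delta$ at time $t$. Let $\chi(x)$ be $x/(2\epsilon)$ clipped to $[-1,1]$, and define
\begin{gather*}
e_0=E[1_A\chi(U_t-\Xi)],\qquad e_1=E[1_A\chi(U_tv_t'/v_t-\Xi)],\\
e_2=E[1_A\chi(U'_t-\Xi')].
\end{gather*}

The Cameron--Martin density of the shift is independent of $A$, and $\|\psi\|_{L^2}\le C\delta^{-H}$. Therefore
\[
|e_2-e_0|\le C\Delta\delta^{-H}\PP(A).
\]

To compare $e_2$ with $e_1$, we apply Theorem~\ref{thm:info} conditionally on $\cG$, on the event $G'$. We take $k=2K$ and a final segment of relative length $\delta/L$, so that $n\le C\delta K^{\beta+2\eta}=C\delta^{-2H}K^{2\eta}$. The coefficients differ by at most $C\Delta\le1/n$. The variable $v'_t$ is $\cG$-measurable, and $S_t$ is a function of the endpoint of the rescaled path. Thus $e_1$ and $e_2$ involve the same test function $\Phi$, with $\Lambda=1/(2\epsilon)\le K$. Using \eqref{eq:N} and the bound on $\PP(G^c)$, we get
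\[
|e_2-e_1|\le C\Delta\delta^{-H}K^\eta\,\PP(A)+CK^{-19}(1+E|\xi^\ell_t|^p).
\]

Finally, $U_t(v'_t/v_t-1)$ is always nonnegative. When $|W^H_t|\le R$ and $|X_t|\le R$, it lies between $\kappa\Delta$ and $C\Delta\le\epsilon$. Since $\chi$ is nondecreasing and is linear on $[-2\epsilon,2\epsilon]$,
\[
e_1-e_0\ge\frac{\kappa\Delta}{\epsilon}\,\PP\big(A\cap\{|U_t-\Xi|\le\epsilon,\ |W^H_t|\le R,\ |X_t|\le R\}\big).
\]
We combine the last three displays and use $\epsilon\delta^{-H}K^\eta=K^{-\eta}$. Replacing $\Xi$ by $\xi^\ell_t$ costs at most $2K^{-20}$, by \eqref{eq:exit}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:spot}]
We may assume $\|v-\xi^\ell\|_{\mathbb H^2}\le1$, so that $\int_0^1E|\xi^\ell_t|^p\,dt\le C$. Choose $R\ge b$ such that $\Omega_0=\{\sup|X|\le b,\ \sup|W^H|\le R\}$ has positive probability. Proposition~\ref{prop:small} with $A=\{\sup_{s\le t-\delta}|X_s|\le2b\}$ gives
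\[
\int_{1/2}^1\PP(\Omega_0\cap\{|v_t-\xi^\ell_t|\le\epsilon\})\,dt\le CK^{-\eta}.
\]
Hence $\|v-\xi^\ell\|^2_{\mathbb H^2}\ge\epsilon^2\,\PP(\Omega_0)/4$ for large $K$.
\end{proof}

\subsection{From hedging errors to duality gaps}

While the put is in the money, a good dual martingale must offset the moves of $S$. We first show that signature martingales cannot do so accurately. We use the weak-type inequality of Burkholder~\cite{Burkholder}: every continuous martingale $\Theta$ on $[0,1]$ with $\Theta_0=0$ satisfies
\begin{equation}\label{eq:weak}
x\,\PP([\Theta]_1^{1/2}\ge x)\le CE|\Theta_1|,\qquad x>0.
\end{equation}

\begin{lemma}\label{lem:hedge}
Fix $t_0,p_0>0$. There is $\kappa_0>0$ such that the following holds for large $K$. Let $2\delta\le h\le K^{-\eta}$, let $\tau$ be a stopping time, and let $A\in\cF_\tau$ satisfy $\PP(A)\ge p_0$. Assume that $t_0\le\tau\le1-h$ and $\sup_{s\le\tau}|X_s|\le b$ on $A$. Then every martingale \eqref{eq:M} of level $K$ with $E|M_1|\le4$ satisfies
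\[
E\big[1_A|(S+M)_{\tau+h}-(S+M)_\tau|\big]\ge\kappa_0\,\epsilon\sqrt h .
\]
\end{lemma}

\begin{proof}
Integrating \eqref{eq:weak} gives $\int_0^1E|\xi^\ell_t|^p\,dt\le E\big[[M]_1^{p/2}\big]\le CK$. Let $\Omega_0$ be the event that $|W^H|$ and $|X|$ are bounded by $R$ and that $|X_s-X_u|\le b$ whenever $|s-u|\le K^{-\eta}$. Fix $R$ such that $\PP(\Omega_0^c)\le p_0/4$ for large $K$. We apply Proposition~\ref{prop:small} to $-\ell$, $U=Sv$ and
\[
A_t=A\cap\{t-h\le\tau\le t-\delta\}\cap\Big\{\sup_{s\le t-\delta}|X_s|\le2b\Big\}\in\cF_{t-\delta}.
\]
Since $\int\PP(A_t)\,dt\le h$ and $h\ge K^{-3}$, integration over $t$ yields
\[
E\Big[1_{A\cap\Omega_0}\int_{\tau+\delta}^{\tau+h}1_{\{|S_tv_t+\xi^\ell_t|\le\epsilon\}}\,dt\Big]\le CK^{-\eta}h+CK^{-9}\le CK^{-\eta}h .
\]
By Markov's inequality, with probability at least $p_0/2$ the event $A$ occurs and $|S_tv_t+\xi^\ell_t|>\epsilon$ on a subset of $[\tau,\tau+h]$ of measure at least $h/4$. Now $Sv+\xi^\ell$ is the $dB$-integrand of $S+M$, and the $dW$-integral can only increase the quadratic variation. So the martingale
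\[
\Theta_t=1_A\big((S+M)_{t\wedge(\tau+h)}-(S+M)_{t\wedge\tau}\big)
\]
satisfies $[\Theta]_1\ge\epsilon^2h/4$ with probability at least $p_0/2$. The claim follows from \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Since $y_0\le1$, we need only consider martingales with $E\sup(Z-M)\le2$. As $\sup(Z-M)\ge(-M_1)^+$, they satisfy $E|M_1|\le4$.

Let $\tau$ be a stopping time, and let $A\in\cF_\tau$ be an event on which $\tau\le1-h$ and $X_\tau\le0$. On $A$ we have $Z_{\tau+h}-Z_\tau\ge-(S_{\tau+h}-S_\tau)-rh$. Bound the supremum of $Z-M$ from below by the larger of its values at $\tau$ and $\tau+h$ on $A$, and by its value at $\tau$ elsewhere. The increment of $S+M$ is centred on $A$, so we obtain
\begin{equation}\label{eq:two}
E\sup(Z-M)\ge EZ_\tau+\tfrac12E\big[1_A|(S+M)_{\tau+h}-(S+M)_\tau|\big]-rh .
\end{equation}

For $h\le1/2$, put
\begin{align*}
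A_h&=\Big\{\sup_{s\le1-h}|X_s|\le b/2,\ X_{1-h}\le-b/4\Big\},\\
A_*&=\Big\{\sup_{s\le1}|X_s|\le b/2,\ \sup_{1/2\le s\le1}X_s\le-b/4\Big\}.
\end{align*}
Then $A_*\subset A_h$ and $\PP(A_*)>0$. Write $Z_t=e^{-rt}-S_t+\widetilde Z_t$, where $\widetilde Z_t=(S_t-e^{-rt})^+$ is a submartingale. Put $w^2=\int_{1-h}^1v_s^2\,ds$, and let $\mathsf N$ be the standard normal distribution function. If $rh\le b/8$, the Black--Scholes formula, applied given $W$ and $\cF_{1-h}$, shows that for every $j\ge1$,
\begin{equation}\label{eq:call}
E[1_{A_h}\widetilde Z_1]\le E\,\mathsf N\Big(-\frac b{8w}+\frac w2\Big)\le C(j)\,Ew^{2j}=O(h^j).
\end{equation}

(i) Let $r=0$, so that $y_0=EZ_1$. Take $h=K^{-\eta}$ and $A=A_h$. Let $\tau=1-h$ on $A$ and $\tau=1$ elsewhere. Then $y_0-EZ_\tau=E[1_{A_h}\widetilde Z_1]$, which by \eqref{eq:call} decays faster than any power of $K$. Lemma~\ref{lem:hedge} and \eqref{eq:two} give $\gap_K\ge\kappa\epsilon K^{-\eta/2}\ge K^{-\alpha-3\eta}$.

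(ii) Let $r>0$, and let $\tau$ be the first time at which $Z$ meets its Snell envelope. It is optimal because $Z$ is bounded and continuous. On $\{\tau<1\}$ we have $Z_\tau\ge E[Z_1\mid\cF_\tau]>0$. Hence $X_\tau<0$ there, and $\tau>0$ almost surely. We claim that
\[
\PP\Big(\tau<1,\ \sup_{s\le\tau}|X_s|\le b\Big)>0 .
\]
Otherwise, almost surely, $\tau>1-h$ on $A_h$ and $\tau=1$ on $A_*$. Optional sampling then gives
\[
E[1_{A_h}(Z_\tau-Z_{1-h})]\le-e^{-r}(e^{rh}-1)\PP(A_*)+E[1_{A_h}\widetilde Z_1].
\]
By \eqref{eq:call} this is negative for small $h$. Stopping at $1-h$ on $A_h$ would then improve on $\tau$, a contradiction.

Consequently $A=\{t_0\le\tau\le1-t_0,\ \sup_{s\le\tau}|X_s|\le b\}$ has positive probability for some $t_0>0$, and this event does not depend on $K$. Let $\kappa_0$ be the corresponding constant in Lemma~\ref{lem:hedge}, and take $h=(\kappa_0\epsilon/(4r))^2$. This choice is admissible for large $K$ because $\delta=o(\epsilon^2)$. Since $EZ_\tau=y_0$, inequality \eqref{eq:two} yields
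\[
\gap_K\ge\tfrac12\kappa_0\epsilon\sqrt h-rh=\frac{\kappa_0^2\epsilon^2}{16r}\ge K^{-2\alpha-5\eta}.\qedhere
\]
\end{proof}

\begin{remark}
The proof of (i) uses only the dates $0$, $1-h$ and $1$, and it works for any $h\in[K^{-\eta}/2,K^{-\eta}]$. For $r=0$, the bound $K^{-\alpha-3\eta}$ therefore also holds for the Bermudan put on a uniform grid with at least $2K^\eta$ steps.
\end{remark}

\begin{remark}\label{rem:vol}
Let $r=0$ and let $g$ be bounded. If polynomials of degree at most $K$ in $(X_t,v_t)$ are admitted as integrands, as in the extended basis of \cite[Section 4.2]{BPS}, then the gap is $O(K^{-1/2+\eta})$ for every $H<1/2$ and $\eta>0$. This is shown at the end of Appendix~\ref{app:three}. In this example, the deterioration of the exponent as $H\to0$ is thus caused by omitting the volatility from the basis.
\end{remark}

\appendix
\section{Technical details}

\subsection{Proofs in Section~\ref{sec:resolution}}\label{app:two}

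\begin{proof}[Proof of Lemma~\ref{lem:crude}]
We may assume $k\ge1$ and $E|F(B)|=1$. We begin with the usual moment bound. A signature coordinate of $\int\sigma\,dB$ of weight $j\le k$ is a sum of at most $2^j$ iterated It\^o integrals, obtained by replacing disjoint pairs $11$ with $\frac12\sigma^2dt$. By induction, using the It\^o isometry and Minkowski's inequality, each has second moment at most $C^jt^j/j!$ at time $t$. Since $k^j\le e^kj!$, the coordinate has $L^2$-norm at most $C^kk^{-j/2}$. There are at most $2^{k+1}$ words of weight at most $k$. It therefore suffices to represent $F$ so that words of weight $j$ have coefficients bounded by $C^kk^{j/2}$.

The chaos expansion of $F(B)$ has the form
\[
F(B)=\sum_{n\le k}\int_{0<t_1<\dots<t_n<1}f_n(t_1,t_2-t_1,\dots,t_n-t_{n-1})\,dB_{t_1}\cdots dB_{t_n},
\]
where $f_n$ is a polynomial of degree at most $(k-n)/2$ on the simplex $T_n=\{y\in\R_+^n:\sum y_i\le1\}$. By the It\^o isometry and \eqref{eq:hyper}, the mean of $|f_n|$ over $T_n$ is at most $3^k\sqrt{n!}\le3^kk^{n/2}$.

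Recall that the coefficients of a univariate polynomial $q$ of degree at most $k$ are bounded by $C^k\int_{1/2}^1|q|$, as one sees by expanding in Legendre polynomials. For $y^*,y\in T_n$, apply this to the constant term of $s\mapsto f_n(y^*+s(y-y^*))$, and average over $y$. For $s\in[1/2,1]$, the map $y\mapsto y^*+s(y-y^*)$ sends $T_n$ into itself with Jacobian at least $2^{-n}$. Hence $\sup_{T_n}|f_n|\le C^kk^{n/2}$. Applying the coefficient bound to $s\mapsto f_n(sy)$ gives the same estimate for each homogeneous part of $f_n$.

For a multi-index $\nu$ with $|\nu|=i$, the derivative $\partial^\nu f_n(0)$ equals the $\nu$-th unit forward difference of the homogeneous part of degree $i$. This is a signed sum of $2^i$ values at points of $iT_n$. Thus
\[
|\partial^\nu f_n(0)|\le C^kk^{|\nu|+n/2}.
\]
This derivative is the coefficient of the It\^o integral with word $0^{\nu_1}1\cdots0^{\nu_n}1$, whose weight is $2|\nu|+n$. Conversion to Stratonovich integrals preserves the weight and costs another factor $C^k$. We obtain the desired representation almost surely under Wiener measure. It extends to all real paths by continuity, and to complex paths because both sides are polynomial.
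\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We work in the tensor algebra modulo words of weight greater than $d$. Let $\mathfrak g$ be the nilpotent Lie algebra generated by the letters $e_0,e_1$, and let $\mathfrak i$ be the ideal generated by $e_1$. Let $\Sigma_s\in\exp\mathfrak g$ be the truncated signature of $X^c$ on $[0,s]$. It is determined at $s=1$ by $Y=\log(\Sigma_1e^{-e_0})\in\mathfrak i$, a vector of Gaussian polynomials of degree at most $d$.

The Malliavin derivative is $D_s\Sigma_1=\sigma_s(A_se_1)\Sigma_1$, where $A_s=\mathrm{Ad}(\Sigma_s)$. Both $A_s$ and the right-trivialized differential of $\exp$ act unipotently on $\mathfrak i$. The Malliavin matrix of $Y$ therefore has the same determinant as
\[
\Gamma=\int_0^1\sigma_s^2\,(A_se_1)(A_se_1)^\top ds .
\]

For $c=(1,0)$, the usual H\"ormander argument shows that $\det\Gamma>0$ almost surely. Indeed, the space $\bigcap_{t>0}\mathrm{span}\{A_se_1:s\le t\}$ is deterministic by Blumenthal's law. Let the covector $\omega$ annihilate it, and consider the $u\in\mathfrak i$ for which $\omega(A_su)$ vanishes up to a positive stopping time. They include $e_1$. Since $dA_su=A_s[e_0,u]\,ds+A_s[e_1,u]\circ dB_s$, uniqueness of the semimartingale decomposition shows that they are closed under brackets with $e_1$ and $e_0$. They thus fill $\mathfrak i$, and $s=0$ gives $\omega=0$.

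Now $\det\Gamma$ is a Gaussian polynomial of degree at most some $m=m(d)\ge1$, and it depends continuously on $c$ in $L^2$. Its $L^2$-norm is therefore bounded below on $\cC_\theta$ for small $\theta$. The inequality of Carbery and Wright~\cite{CW} states that $\PP(|G|\le x\|G\|_{L^2})\le Cmx^{1/m}$ for nonzero Gaussian polynomials $G$ of degree at most $m$. Hence $\PP(\det\Gamma\le x)\le Cx^{1/m}$ uniformly on $\cC_\theta$.

Divide $[0,1]$ into $q$ equal intervals, and let $\Gamma_j$ be the contribution of the $j$-th one to $\Gamma$. Then $\det\Gamma\ge\max_j\det\Gamma_j$. By Chen's relation and $\det A_s=1$, the variables $\det\Gamma_j$ are independent. By scaling, each is distributed as a constant depending on $q$ and $d$ times $\det\Gamma$ for another element of $\cC_\theta$. Thus $\PP(\det\Gamma\le x)\le C(q)x^{q/m}$. So all negative moments of $\det\Gamma$ are bounded uniformly on $\cC_\theta$.

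Let $Y_i^u$ be the vector $Y$ for the coefficients $c_i+u(c_i'-c_i)$, $u\in[0,1]$, built from independent Brownian motions. The derivative $\partial_uY_i^u$ is a Gaussian polynomial of degree at most $d$, with $L^2$-norm at most $C|c_i-c_i'|$. The same bound then holds in each Malliavin--Sobolev norm. Integration by parts, see Nualart~\cite[Proposition 2.1.4]{Nualart}, provides independent centred variables $\zeta_i^u$ with $\|\zeta^u_i\|_{L^2}\le C|c_i-c_i'|$ such that
\[
\frac d{du}E\,\phi(Y_1^u,\dots,Y^u_n)=E\Big[\phi(Y_1^u,\dots,Y_n^u)\sum_{i=1}^n\zeta_i^u\Big]
\]
for all smooth compactly supported $\phi$. The right-hand side is at most $C\|\phi\|_\infty\sqrt n\max_i|c_i-c_i'|$ in absolute value. Integrating over $u$ proves the lemma.
\end{proof}

\subsection{Proofs in Section~\ref{sec:stopping}}\label{app:three}

Throughout this subsection we are in the standard case, so $\alpha=2H/(2H+1)<1/2$. We assume that $g$ is bounded, so that $0<v_-\le v\le v_+$ for constants $v_\pm$.

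\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:spot}]
Define the polynomial $q_j$ of degree $j-1$ by
\[
q_j(\sin^2\varphi)=\Big(\frac{\sin j\varphi}{j\sin\varphi}\Big)^2 .
\]
Then $q_j(0)=1$ and $0\le q_j(s)\le\min(1,1/(j^2s))$ on $[0,1]$. Moreover $q_j\ge4/\pi^2$ on $[0,j^{-2}]$. Hence $\int_0^1q_j^2$ is of exact order $j^{-2}$, and the probability density $\omega_j=q_j^2/\int_0^1q_j^2$ satisfies
\[
\|\omega_j\|_{L^2}\le Cj,\qquad\int_0^1s^H\omega_j(s)\,ds\le Cj^{-2H}.
\]

For an integer $m$, put $j=\lceil m^{1/(2H+1)}\rceil\le m$ and $\varepsilon=m^{-\alpha}$. Define
\[
J_u=\int_0^uq_m(u-s)\,dX_s,\qquad
\hat a_t=v_0^2\int_t^1\omega_j(s)\,ds+2\int_0^t\omega_j(t-u)J_u\circ dX_u .
\]
This is a linear functional of $\Sig{X}_{0,t}$ of level at most $3m$, with coefficients independent of $t$. It involves only words of the forms $0^i$ and $10^i10^{i'}$. Since $q_m(0)=1$, we have $d[J,X]_u=v_u^2\,du$. Therefore $\hat a_t=\bar a_t+\zeta_t$, where
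\[
\bar a_t=\int_0^1\omega_j(s)v^2_{(t-s)^+}\,ds\in[v_-^2,v_+^2],\qquad\zeta_t=2\int_0^t\omega_j(t-u)J_u\,dX_u .
\]
Assumption~\ref{ass:model} gives $\|\bar a_t-v_t^2\|_{L^4}\le Cj^{-2H}\le C\varepsilon$. For $q\ge2$, the Burkholder--Davis--Gundy inequality in $L^q$ holds with constant $C\sqrt q$. Together with Minkowski's inequality it gives $\|J_u\|_{L^q}\le C\sqrt q/m$, and then $\|\zeta_t\|_{L^q}\le Cqj/m\le Cq\varepsilon$.

Let $\Pi$ be the Taylor polynomial of degree $n$ of the square root at $2v_+^2$. With $n=\lceil C\log K\rceil$, its error on $[v_-^2/2,2v_+^2]$ is at most $1/K$, and $|\Pi(x)|\le(C(1+|x|))^n$ on $\R$. Choose $m=\lfloor K/(6n)\rfloor$. By the shuffle identity, $\hat v_t=\Pi(\hat a_t)$ is a linear functional of level at most $K/2$.

If $|\zeta_t|\le v_-^2/2$, then $|\hat v_t-v_t|\le1/K+C|\hat a_t-v_t^2|$. Otherwise $|\hat v_t-v_t|\le(C|\zeta_t|)^n$, and this bound has $L^4$-norm at most $(Cn\varepsilon)^n\le\varepsilon$ for large $K$. We conclude that
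\begin{equation}\label{eq:vhat}
\sup_{t\le1}\|\hat v_t-v_t\|_{L^4}\le C\varepsilon\le C(\log K/K)^\alpha .
\end{equation}
This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and Remark~\ref{rem:vol}]
Keep $\varepsilon$ and $\hat v$ from the previous proof. Let $z$ be the convolution of $s\mapsto(1-s)^+$ with a standard even mollifier supported in $[-\varepsilon,\varepsilon]$. Then $z$ is convex and $(1-s)^+\le z(s)\le(1-s)^++\varepsilon$. The function $u(x)=e^xz'(e^x)$ satisfies $|u|\le2$ and $|u^{(i)}|\le C(i)\varepsilon^{-i}$. Put
\[
M^*_t=\int_0^tz'(S_s)\,dS_s=\int_0^tu(X_s)v_s\,dB_s .
\]
By It\^o's formula, $z(S)-M^*$ is nondecreasing. Hence $E\sup(Z-M^*)\le Ez(S_1)\le y_0+\varepsilon$.

We have $\sup_t\|X_t\|_{L^{2K}}\le C_2\sqrt K$ for some constant $C_2$. Put $R=8C_2\sqrt K$. For each fixed $i$, Jackson's theorem provides a polynomial $\hat u$ of degree at most $K/2$ with
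\[
|u-\hat u|\le C(i)\big(R/(K\varepsilon)\big)^i\qquad\text{on }[-R,R].
\]
Since $\alpha<1/2$, the quantity $\sqrt K\varepsilon$ grows at least like a positive power of $K$. So we can fix $i$ such that this error is at most $\varepsilon$ for large $K$. For $|x|>R$, Chebyshev's growth inequality gives $|u(x)-\hat u(x)|\le5(2|x|/R)^{K/2}$. Therefore
\[
\sup_{t\le1}\|u(X_t)-\hat u(X_t)\|_{L^4}\le\varepsilon+5\cdot2^{-K}.
\]
The integrand $\hat u(X_t)\hat v_t$ is a linear functional of level at most $K$. By \eqref{eq:vhat}, it is within $C\varepsilon$ of $u(X)v$ in $\mathbb H^2$. Doob's inequality now gives $\gap_K\le C\varepsilon$, which is (iii).

For Remark~\ref{rem:vol}, we repeat the argument with $\varepsilon=K^{-1/2+\eta}$, $\eta<1/2$, and with the integrand $\hat u(X_t)v_t$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABPR} E.~Abi Jaber, D.~Bastide, R.~P\'echeul and C.~Rey. Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087, 2026.
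\bibitem{BFG} C.~Bayer, P.~Friz and J.~Gatheral. Pricing under rough volatility. \emph{Quantitative Finance} 16, 2016.
\bibitem{BPS} C.~Bayer, L.~Pelizzari and J.~Schoenmakers. Primal and dual optimal stopping with signatures. \emph{Finance and Stochastics}, 2025. First version on arXiv, December 2023.
\bibitem{BPZ} C.~Bayer, L.~Pelizzari and J.-J.~Zhu. Pricing American options under rough volatility using deep-signatures and signature-kernels. arXiv:2501.06758, 2025.
\bibitem{Burkholder} D.~L.~Burkholder. Martingale transforms. \emph{Annals of Mathematical Statistics} 37, 1966.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8, 2001.
\bibitem{CKP} M.~Ceylan, A.~P.~Kwossek and D.~J.~Pr\"omel. Universal approximation with signatures of non-geometric rough paths. arXiv:2602.05898, 2026.
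\bibitem{CFLLOT} I.~Chevyrev, E.~Ferrucci, D.~Lee, T.~Lyons, H.~Oberhauser and N.~Tapia. Orthogonal polynomials on path-space. arXiv:2602.18808, 2026.
\bibitem{CO} I.~Chevyrev and H.~Oberhauser. Signature moments to characterize laws of stochastic processes. \emph{Journal of Machine Learning Research} 23, 2022.
\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{EI} A.~Eskenazis and P.~Ivanisvili. Dimension independent Bernstein--Markov inequalities in Gauss space. \emph{Journal of Approximation Theory} 253, 2020.
\bibitem{FL} J.~E.~Figueroa-L\'opez and C.~Li. Optimal kernel estimation of spot volatility of stochastic differential equations. \emph{Stochastic Processes and their Applications} 130, 2020.
\bibitem{GL} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
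\bibitem{HSSWZ} B.~Horvath, W.~Su, W.~Su, B.~Wang and R.~Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{MM} P.~Malliavin and M.~E.~Mancino. Fourier series method for measurement of multivariate volatilities. \emph{Finance and Stochastics} 6, 2002.
\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.
\bibitem{Rogers} L.~C.~G.~Rogers. Monte Carlo valuation of American options. \emph{Mathematical Finance} 12, 2002.
\end{thebibliography}

\end{document}
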